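# Policy Iteration takes exponential time to optimize PageRank

Claude

*Autonomous unpublished manuscript*

***Abstract*— PageRank Optimization asks which optional links of a directed graph should be activated to maximize the PageRank of a target node. It is a Markov Decision Process with unit costs and uniform transition probabilities, and Policy Iteration (PI) was conjectured in 2011 to solve it in polynomially many iterations.**

**We disprove this conjecture. PI can need $2^{\Omega(N)}$ iterations on graphs with $N$ nodes, out-degree two and at most one optional link per node. With a damping factor $\lambda$, it can need $\Omega(1/(1-\lambda))$ iterations on $O(\log(1/(1-\lambda)))$ nodes, which is tight up to logarithmic factors. Predicting its iterates is PSPACE-complete.**

## I. Introduction

The PageRank of a web page is the fraction of time that a random surfer spends on it [2]. At each step the surfer follows a uniformly chosen outgoing link with probability $\lambda$, the *damping factor*, and otherwise jumps to a random page. In *PageRank Optimization*, some links are *free*, and a controller decides which of them to activate so as to maximize the PageRank of a target page [4], [8], [15].

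This problem is a Markov Decision Process (MDP), and linear programming solves it in polynomial time [4]. A much simpler method is *Policy Iteration* (PI) [14]. It computes the mean time needed to reach the target from each page, activates exactly the free links that look like shortcuts, and repeats. In experiments it stops after very few iterations.

For general MDPs, the worst case of PI is known to be bad. Building on work of Friedmann [9], Fearnley [5] proved an exponential lower bound for total and average rewards. Hollanders, Delvenne and Jungers [13] transferred it to discounted MDPs with $N$ states and discount factor $1-2^{-\Theta(N^2)}$. Christ and Yannakakis [3] obtained an exponential bound for reachability objectives. Recently, Zhong and Ye [19] proved a bound of $2^{\Omega(N)}$ for deterministic MDPs with two actions per state and $O(N)$-bit rewards, and of $\exp(\Omega((N/\log N)^{1/4}))$ for bounded rewards. In the other direction, PI is strongly polynomial when the discount factor is fixed [10], [17], [18].

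PageRank Optimization lacks the ingredients of these lower bounds. Every step costs one unit, all transitions are uniform, and activating one link never forces the removal of another. Csáji, Jungers and Blondel [4] showed that PI is polynomial if the target is within bounded distance of every page along links that are not free. Hollanders, Delvenne and Jungers [11] conjectured that it is always polynomial and proved several special cases. They obtained an exponential bound for a variant of the problem [12], and they returned to the original question in the conclusion of [13].

We show that the conjecture is false. PI can take $2^{\Omega(N)}$ iterations on graphs with $N$ nodes and at most one free link per node, which have at most $2^N$ policies in all. As MDPs, these graphs have two actions per state, unit costs and transition probabilities in $\{0,1/2,1\}$. The bound is therefore $2^{\Omega(L/\log L)}$ in the bit length $L$ of the input, compared with $2^{\Omega(\sqrt L)}$ in [19]. The same graphs determine the worst-case dependence on the damping factor, which is linear in $1/(1-\lambda)$ up to logarithmic factors. The lower bounds all come from one simulation theorem, which shows that PI can run an arbitrary Boolean network on a graph of linear size.

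The construction owes several ideas to earlier work. Its resettable lines of switches descend from the deceleration lanes of [5], [9]. Two registers that copy each other and take turns closing a cycle appear in [19]. Fearnley and Savani [6], [7] used alternating copies of a circuit to prove PSPACE-completeness for Dantzig's rule and for strategy improvement in games. Exponential examples with probabilities $1/2$ were known for rules that switch one state at a time [16]. The new element here is a logic gate made of a constant number of pages. All exponentially large quantities come from two chains that the gates share.

Section II defines the problem and the algorithm. Section III describes the graph, and Section IV determines what one iteration does to each of its parts. Section V assembles these facts into the main result and draws its consequences.

## II. Definitions and preliminaries

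### A. PageRank Optimization

An instance is a directed graph with a *target* node $\tau$, whose links are either *fixed* or *free*. We assume that every node can reach $\tau$ along fixed links. Loops and parallel links are allowed for now and are removed in Section V-C. A *policy* $\pi$ is a set of free links, called *active*. For a vector $x$ indexed by the nodes, $(P_\pi x)(u)$ denotes the average of $x$ over the ends of the fixed and active links leaving $u$.

Let $0<\lambda\le1$ and $\varepsilon=1-\lambda$. The surfer moves according to $P_\pi$ with probability $\lambda$, and otherwise jumps to a node drawn from a distribution $\nu$. The PageRank of $\tau$ is the inverse of its mean return time, so a policy that minimizes all mean hitting times $H(u)$ of $\tau$ is optimal. These satisfy $H(\tau)=0$ and
$$H(u)=1+\lambda(P_\pi H)(u)+\varepsilon\,\nu^{\top}H\qquad(u\ne\tau).$$
The last term does not depend on $u$. Hence $H$ is a positive multiple of the *value* $x^\pi$, defined as the unique fixed point of the map
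$$(T_\pi x)(\tau)=0,\qquad (T_\pi x)(u)=1+\lambda(P_\pi x)(u)\quad(u\neq\tau).\tag{1}$$
Thus we face an MDP with unit costs, absorbing state $\tau$ and discount factor $\lambda$, and some policy minimizes all entries of $x^\pi$ at once [1]. Neither $\nu$ nor the links leaving $\tau$ affect the values.

### B. Policy Iteration

**Algorithm 1** Policy Iteration for PageRank

**Require:** a policy $\pi_0$, by default the set of all free links; $k=0$.

1. **repeat**
2. &emsp;Compute $x=x^{\pi_k}$.
3. &emsp;$\pi_{k+1}=\{(u,v)\text{ free}: x(v)\le (P_{\pi_k}x)(u)\}$.
4. &emsp;$k\leftarrow k+1$.
5. **until** $\pi_k=\pi_{k-1}$.

For $\lambda=1$ the test reads $x(v)+1\le x(u)$, as in the PageRank Iteration of [4]. We regard the sequence $(\pi_k)$ as constant after termination.

A *switch* is a node with exactly one fixed link and one free link. It is *on* if the free link is active. Whatever its current position, a switch is on at the next iteration if and only if the end of its free link has a value at most that of the end of its fixed link. In our example only switches have free links, so Algorithm 1 coincides with greedy PI up to ties. Every comparison that we rely on is strict, so the tie-breaking rule does not matter.

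*Lemma 1:* If $T_\pi x\le x$, then $x^\pi\le T_\pi x$. If $T_\pi x\ge x$, then $x^\pi\ge x$.

*Proof:* The map $T_\pi$ is monotone and its iterates converge to $x^\pi$. ∎

By *the walk* we mean the Markov chain $(X_i)$ with transition matrix $P_\pi$, which makes no jumps.

*Lemma 2:* Let $x=x^\pi$ and $\delta=\varepsilon\max_v x(v)$. Start the walk at $u$, and let $\zeta$ be a stopping time that does not exceed the hitting time of $\tau$. Then
$$(1-\delta)\,\mathbb E\zeta\le x(u)-\mathbb E\,x(X_\zeta)\le\mathbb E\zeta .$$

*Proof:* For $v\ne\tau$, (1) gives $x(v)-(P_\pi x)(v)=1-\varepsilon(P_\pi x)(v)\in[1-\delta,1]$. Sum along the walk up to time $\zeta$ and take expectations. ∎

## III. A graph that runs a Boolean network

### A. Descending networks

A *network of order $n$* is a finite set of *gates*. Each gate $g$ has at most four gates as *inputs*, an initial state $z_g(0)\in\{0,1\}$, and a *weight* $w_g\in\{0,1,2,4,\dots,2^n\}$. No positive weight is used more than twice. The gates compute NOR simultaneously: $z_g(t+1)=1$ if and only if all inputs of $g$ are in state $0$ at time $t$.

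Let $W(t)=\sum_g w_gz_g(t)$. The network *descends for $T$ steps* if
$$\sum_g w_g>W(0)>W(1)>\dots>W(T).$$
Any computation can be made to descend by running a counter next to it.

*Lemma 3:* Let $\xi(0),\xi(1),\dots$ be a trajectory of $m\ge0$ Boolean variables that are updated simultaneously, each as a function of two variables. For every $n\ge1$, there is a network of order $n$ with $6m+12n+1$ gates that descends for $2^{n+1}-2$ steps. For each variable $i$, it has a gate whose state at time $2s$ is $1-\xi_i(s)$ for all $s$.

*Proof:* Add variables $b_1,\dots,b_n,c_1,\dots,c_n$, all initially $0$ except $c_1=1$, with the updates
$$b_i\leftarrow b_i\oplus c_i,\qquad c_{i+1}\leftarrow b_i\wedge c_i\ \ (i<n),\qquad c_1\leftarrow1 .$$
Let $V=\sum_i2^i(b_i+c_i)$. While $V<2^{n+1}$ we have $b_n\wedge c_n=0$, so an update increases $V$ by $2$. Hence $V(s)=2s+2$ for $s\le2^n-1$.

Suppose that variable $i$ is updated to $\varphi(\xi_j,\xi_k)$. Give it two gates $L_{i,v}$ and four gates $K_{i,v,v'}$, where $v,v'\in\{0,1\}$. The inputs of $K_{i,v,v'}$ are $L_{j,1-v}$ and $L_{k,1-v'}$. The inputs of $L_{i,v}$ are the gates $K_{i,v',v''}$ with $\varphi(v',v'')\ne v$. Consider the two statements:

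- at time $t$, the gate $L_{i,v}$ indicates whether $\xi_i(\lceil t/2\rceil)=v$;
- at time $t$, the gate $K_{i,v,v'}$ indicates whether $(\xi_j,\xi_k)(\lfloor t/2\rfloor)=(v,v')$.

Choose the initial states so that both hold at $t=0$. They then hold for all $t$ by induction.

Give weight $2^i$ to the two gates indicating $b_i=0$ and $c_i=0$. Add a gate of weight $1$ that is its own only input and starts at $0$, so that its state is $t\bmod2$. All other weights are $0$. For $t\le2^{n+1}-2$,
$$W(t)=\Big(\sum_gw_g-1\Big)-V(\lceil t/2\rceil)+(t\bmod 2)=\sum_gw_g-3-t.\qquad∎$$

### B. The graph

We use two kinds of subgraphs. Both have only fixed links, and we identify each with its entry node.

A *delay* $D_k(v)$ leads the walk to $v$ in exactly $k$ steps on average. Let $D_0(v)=v$, and let $D_{k+1}(v)$ be a new node linked to $D_k(v)$. To obtain $D_{2k+2}(v)$, take $D_k(w)$ for a new node $w$, and link $w$ both to $v$ and back to the entry. These rules build $D_k(v)$ with $O(\log k)$ nodes. By induction, the mean time to $v$ is at most $k$ from each of them.

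A *mixer* $M_k(v)$ is defined relative to a node $h$. It is a path of $k$ new nodes leading to $v$, each of which also links to $h$. The walk leaves it after fewer than two steps on average, to $v$ with probability $2^{-k}$ and to $h$ otherwise.

*Example 1:* Fix a network of order $n$, and put
$$\beta=2^{80},\qquad R=n+200,\qquad \eta=2^{-R}.$$
The graph consists of $\tau$, two *sides* numbered $0$ and $1$, and a *starter*. Each side has a node $h$ called its *hub*, relative to which its mixers are defined. We write $h'$ for the hub of the other side. Links are fixed unless stated otherwise. A side has four parts.

1. **Timer.** There are three switches $h_1=h$, $h_2$, $h_3$, with fixed links $h_1\to h_2\to h_3\to q_1$. Their free links go respectively to
$$E_1=D_\beta(h'),\qquad E_2=D_{\beta+150}(h'),\qquad E_3=D_{\beta+400}(h').$$

2. **Ramp.** Let $p=D_{\beta+2^{22}}(h')$ and $p_j=M_{16-2j}(p)$ for $1\le j\le7$.

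3. **Cells.** Each gate $g$ has a *cell*, made of the following nodes.
   - Seven switches $u_1,\dots,u_7$ have fixed links $u_1\to\dots\to u_7\to u_8:=h$. The free link of $u_j$ goes to a node $e_j$.
   - Each $e_j$ links to $p_j$ and to a node $s$.
   - The node $s$ links to $h$ and to $M_{29}(a)$, where $a$ is a further node.
   - The node $a$ links to $D_\beta(h)$ and to the root of a complete binary tree with three nodes and four outgoing links. For each input of $g$, one of these links goes to the node $u_1$ of that input's cell *on the other side*. The remaining ones go to $h'$.
   - A switch called the *front* has its free link to $u_1$, and its fixed link to a path of nine nodes leading to $h$.

4. **Chain.** For $1\le i\le R$, the node $q_i$ links to $q_{i+1}$ and to $r_i$, where $q_{R+1}=\tau$. Each $r_i$ has two links. For every gate of weight $2^k$, one link of $r_{n+101-k}$ goes to the front of its cell. All other links of the $r_i$ go to $h$.

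The starter is a switch with its fixed link to the hub $h$ of side $0$ and its free link to $D_{2^{90}}(h)$. A cell of side $0$ is *marked* if $z_g(0)=0$. In every marked cell, the link $s\to h$ is redirected to the starter.

The number of nodes is linear in $n$ plus the number of gates. We record two further properties, which hold under every policy.

*Property 1:* From $q_1$, the walk reaches $h$, a front or $\tau$ within three steps on average. The first of these that it meets is $\tau$ with probability $\eta$, and the front of gate $g$ with probability $2^{98}\eta\,w_g$. The probabilities of the fronts sum to at most $2^{-100}$.

This follows because the walk enters $r_i$ with probability $2^{-i}$.

*Property 2:* From any node of a cell, the walk reaches a hub before $\tau$. It does so within $2^{91}$ steps on average, and within $2\beta$ if the starter is off. Moreover, all values are at most $2^{96}/\eta$.

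*Proof:* Within 50 steps, a walk started in a cell is at a hub, in a delay, or at a node $u_1$ of the other side. From a node $u_1$, the last outcome has probability at most $1/2$. So at most 150 steps on average precede the arrival at a hub or in a delay. That delay leads to a hub and has length at most $2^{90}$, or at most $\beta+2^{22}$ if the starter is off.

It follows that, from any node, the next visit to a hub or to $\tau$ occurs within $2^{92}$ steps on average. Each departure from a hub leads straight to $\tau$ with probability at least $\eta/8$. By Lemma 2, every value is at most $2^{92}(1+8/\eta)\le2^{96}/\eta$. ∎

The *level* of a cell is the largest $j$ such that $u_j$ is on, or $0$ if there is none. The cell is *dead* at level $0$ and *live* otherwise. A side is *closed* if its three timer switches are off and every front that is on belongs to a dead cell. The *load* of a side is the total weight of the gates whose front is off.

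The intended behavior is the following. Live cells represent gates in state $1$. When both sides are closed, the hub with the smaller load has a much smaller value. This attracts the other side, whose timer and cells switch on. Each of these cells then loses one level per iteration, unless a live input kills it at once. The survivors represent the next state of the network. When the timer runs out, their side closes with a still smaller load, and the two sides exchange roles.

## IV. The effect of one iteration

In this section and in Sections V-A and V-B, we assume that
$$0\le\varepsilon\le2^{-n-400}=2^{-200}\eta .\tag{2}$$
By Property 2, Lemma 2 then holds with $\delta\le2^{-104}$. In particular, the value of a node other than $\tau$ exceeds the average value of its successors by an amount in $[0,1]$.

Fix a policy with value $x$, and fix a side. We measure values from its hub:
$$y(v)=x(v)-x(h),\qquad d=y(h').$$
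For the other side, the corresponding difference is $-d$. For the delays and mixers of Example 1, Lemma 2 gives
$$y(D_k(v))\in y(v)+[k-1,k],\qquad y(M_k(v))\in2^{-k}y(v)+[0,2].\tag{3}$$
Together with Property 2, it also gives, for every node $v$ of a cell,
$$|y(v)|\le|d|+2^{91},\qquad\text{and}\quad|y(v)|\le|d|+2\beta\ \text{ if the starter is off.}\tag{4}$$

### A. Cells

For a given cell, put $Q=2^{-14}y(p)$ and $S=y(s)$. By (3),
$$y(e_j)\in\tfrac12\big(4^{j-1}Q+S\big)+[0,2].\tag{5}$$
We say that the cell *decays* if $Q\ge100$ and $|S|\le Q/2$. We say that it *is killed* if $Q\ge100$ and $S\ge2^{20}Q$.

*Lemma 4:*

1. If a cell of level $l$ decays, its next level is $\max(l-1,0)$.
2. If a cell is killed, its next level is $0$.
3. If a live cell decays or is killed, then $y(u_1)\ge Q/8$, and its front is off at the next iteration.
4. If a cell is dead, then $y(u_1)\in[0,7]$, and its front is on at the next iteration.

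*Proof:* The fixed link of the front ends at a node with $y\in[8,9]$. In a dead cell, $u_1$ is seven steps from $h$. This proves 4.

In the other cases, (5) gives $y(e_j)\ge Q/4\ge25$ for all $j$. Hence all $y(u_j)$ are nonnegative, and
$$y(u_j)\ge y(e_i)/2\quad\text{if $u_i$ is the first switch that is on among }u_j,\dots,u_7.\tag{6}$$
This proves 3, because $Q/8>9$.

Suppose that the cell decays. By (5),
$$y(e_{j+1})-2y(e_j)\ge4^{j-1}Q-S/2-4>0 .$$
For $j<l$, (6) now gives $y(u_{j+1})\ge y(e_{j+1})/2>y(e_j)$, so $u_j$ is on next. For $j\ge l$ we have $y(u_{j+1})\le7<y(e_j)$, so $u_j$ is off next. This proves 1.

Suppose that the cell is killed. Then $S/2\le y(e_i)\le S/2+2^{11}Q+2$ for all $i$. From $u_{j+1}$, the walk reaches $h$ or some $e_i$ within six steps, and it reaches $h$ first with probability at least $2^{-6}$. Therefore
$$y(u_{j+1})\le6+(1-2^{-6})\big(S/2+2^{11}Q+2\big)\le S/2-2^{13}Q+2^{11}Q+8<y(e_j).$$
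So every $u_j$ is off next, which proves 2. ∎

The next lemma shows how the difference $d$ between the hubs controls the cells.

*Lemma 5:* Suppose that the starter is off.

1. If $d\ge0$, every cell of the side decays, and every live cell has $y(u_1)\ge2^{63}$.
2. If $d\le-4\beta$, every cell of the side has level $7$ at the next iteration.
3. If $|d+\beta|\le120$, a cell of the side is killed if one of its input cells on the other side is live. Otherwise it decays.

*Proof:* One successor of $s$ is $h$ or the starter, and has $y\in[0,1]$. So (3) gives
$$S\in2^{-30}y(a)+[0,3].\tag{7}$$

1\. Here $y(p)\ge d+\beta$, so $Q\ge2^{66}$. By (4), $|y(a)|\le d+2\beta\le2^{15}Q$. Thus $|S|\le2^{-15}Q+3\le Q/2$. The bound on $y(u_1)$ follows from Lemma 4.

2\. Here $y(p)\le d/2$, and $|S|\le2^{-29}|d|+3$ by (4) and (7). By (5),
$$y(e_7)\le d/16+2^{-30}|d|+4<0=y(u_8).$$
So $u_7$ is on next.

3\. Here $255\le Q\le257$. Let $\mu$ be the average of $x(v)-x(h')$ over the ends $v$ of the four links leaving the tree. Then
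$$\big|y(a)-\tfrac12(\beta+d+\mu)\big|\le2 .$$
Part 1 applies to the other side. Each of the four terms of $\mu$ is therefore at least $2^{63}$ if it comes from a live cell, and lies in $[0,7]$ otherwise. If no input is live, then $|y(a)|\le66$ and $|S|\le4$, so the cell decays. If some input is live, then $\mu\ge2^{61}$ and $S\ge2^{30}-1\ge2^{20}Q$, so the cell is killed. ∎

### B. Closed sides

*Lemma 6:* The hub of a closed side has value at most $7/\eta$. Given two closed sides, possibly under different policies, a strictly larger load gives a hub value that is larger by at least $4\beta$.

*Proof:* Start the walk at the hub of a closed side, and let $\zeta\ge1$ be the time at which it returns there or reaches $\tau$. From a front that is off, the hub is 10 steps away. From a front that is on, it is 8 or 10 steps away with equal probability. By Property 1, a load $W$ gives
$$\mathbb E\zeta=\zeta_0+2^{98}\eta W,$$
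where $\zeta_0$ depends on neither the side nor the policy. Also $\mathbb E\zeta\le6+10\cdot2^{-100}\le7$. The mean hitting time of $\tau$ is $\mathbb E\zeta/\eta$, so Lemma 2 gives the first claim.

The time $\zeta$ is dominated by $14+G$, where $\Pr(G=i)=2^{-i}$ for $i\ge1$. Hence $\mathbb E\zeta^2\le258$, and $\theta=\mathbb E[1+\lambda+\dots+\lambda^{\zeta-1}]$ satisfies
$$\mathbb E\zeta-129\varepsilon\le\theta\le\mathbb E\zeta .$$
We have $\mathbb E\lambda^\zeta=1-\varepsilon\theta$, and the path to $\tau$ contributes $\hat\eta=\eta\lambda^{R+3}$ to this expectation. Thus $x(h)=\theta+(1-\varepsilon\theta-\hat\eta)\,x(h)$, that is,
$$x(h)=\frac{\theta}{\varepsilon\theta+\hat\eta}.$$
By (2), $\eta/2\le\hat\eta\le\eta$ and $\varepsilon\theta\le\hat\eta$. If $\theta'$ corresponds to a larger load than $\theta$, then $\theta'-\theta\ge2^{98}\eta-129\varepsilon\ge2^{97}\eta$. The two hub values differ by
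$$\frac{\hat\eta\,(\theta'-\theta)}{(\varepsilon\theta+\hat\eta)(\varepsilon\theta'+\hat\eta)}\ge\frac{\theta'-\theta}{4\hat\eta}\ge2^{95}\ge4\beta.\qquad∎$$

### C. Timers

The timer is *in position* $j\in\{0,1,2,3\}$ if exactly $h_1,\dots,h_j$ are on. Put $\ell=y(q_1)$ and $B=-d-\beta$. By (3),
$$y(E_i)\in\kappa_i-B+[-1,0],\qquad(\kappa_1,\kappa_2,\kappa_3)=(0,150,400).\tag{8}$$
In position $j\ge1$, stop the walk from $h$ when it leaves the timer. Lemma 2 gives
$$0\in\sum_{i\le j}2^{-i}y(E_i)+2^{-j}\ell+[0,3].$$
Substituting (8) and dividing by $1-2^{-j}$, we obtain
$$\Big|B-50(j-1)-\frac{\ell}{2^j-1}\Big|\le6.\tag{9}$$
Since $y(\tau)=-x(h)$, Property 1 and (4) give, in any position,
$$|\ell+\eta\,x(h)|\le3+2^{-100}(|d|+2^{91})\le4+2^{-100}|d|.\tag{10}$$

*Lemma 7:*

1. A timer in position $0$ stays there if $d\ge0$, and moves to position $3$ if $d\le-4\beta$.
2. Suppose that the timer is in position $j\ge1$ and that the other side is closed. Then $|d+\beta|\le120$. If $j\ge2$, the next position is $j-1$. If $j=1$, then $h_2$ and $h_3$ stay off.

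*Proof:* 1. In position $0$, the numbers $y(h_2)$, $y(h_3)$ and $y(q_1)$ lie in $[-3,0]$. All $y(E_i)$ are positive if $d\ge0$, and all are below $-3$ if $d\le-4\beta$.

2\. By Lemma 6, $\eta\,x(h)\le7+\eta|d|$. So (10) gives $|\ell|\le11+2^{-99}|d|$, while (9) gives $|d|\le\beta+106+|\ell|$. Together these imply $|d|\le2\beta$ and then $|\ell|\le12$. Hence $|B-50(j-1)|\le18$, and in particular $|d+\beta|\le120$.

By (8), $y(E_3)\ge281>\ell$ in all three positions, so $h_3$ is off next. The other two switches behave as follows.

- If $j=3$, then $y(h_3)\ge(281-12)/2$ and $y(E_2)\in[31,68]$, so $h_2$ stays on. Also $y(h_2)>0>y(E_1)$, so $h_1$ stays on.
- If $j=2$, then $|y(h_3)|\le13$ and $y(E_2)\ge81$, so $h_2$ turns off. Again $y(h_2)>0>y(E_1)$, so $h_1$ stays on.
- If $j=1$, then $|y(h_3)|\le13$ and $y(E_2)\ge131$, so $h_2$ stays off. ∎

## V. Policy Iteration simulates the network

A side *stores $z$ at level $l$* if the following holds for every gate $g$:

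- if $z_g=1$, its cell has level at least $l$ and its front is off;
- if $z_g=0$, its cell is dead and its front is on.

A policy is a *checkpoint for time $t$* if the starter is off, both sides are closed, side $t\bmod2$ stores $z(t)$ at level $4$, and the load of the other side exceeds $W(t)$.

By (3), the starter is off after every iteration. We first show that PI moves from each checkpoint to the next one, and then that it reaches the first checkpoint from the default initial policy.

### A. From one checkpoint to the next

*Lemma 8:* If $\pi_k$ is a checkpoint for time $t$ and $W(t+1)<W(t)$, then $\pi_{k+4}$ is a checkpoint for time $t+1$.

*Proof:* Call side $t\bmod2$ the *old* side and the other one the *new* side. Lemmas 4, 5(1) and 7(1) give the following rule.

> (∗) If the old side is closed, stores $z(t)$ at level $l\ge1$ and has $d\ge0$, then after one iteration it is closed and stores $z(t)$ at level $l-1$.

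*Under $\pi_k$.* By Lemma 6, the old side has $d\ge4\beta$ and the new side has $d\le-4\beta$. So (∗) applies. By Lemmas 5(2) and 7(1), in $\pi_{k+1}$ the new side has all its cells at level $7$ and its timer in position $3$. We need no information on its other switches.

*Under $\pi_{k+i}$, for $i=1,2,3$.* By induction on $i$, the old side is closed and stores $z(t)$ at level $4-i\ge1$, and the new timer is in position $4-i$. Indeed, given these facts, Lemma 7(2) shows that the new side has $|d+\beta|\le120$ and, for $i\le2$, that its timer moves down one position. The old side then has $d\ge0$, so (∗) applies again.

Lemma 5(3) therefore applies to the new side in all three iterations, and the live cells of the old side are exactly those with $z_g(t)=1$. So the new cell of a gate $g$ is killed three times if $z_g(t+1)=0$, and it decays three times if $z_g(t+1)=1$. By Lemma 4, its levels in $\pi_{k+2},\pi_{k+3},\pi_{k+4}$ are $0,0,0$ in the first case and $6,5,4$ in the second. In both $\pi_{k+3}$ and $\pi_{k+4}$, its front is on in the first case and off in the second.

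*Closing the new side.* Let $h=h_1$ be the new hub and let $x=x^{\pi_{k+3}}$. The switches $h_2$ and $h_3$ stay off, so it remains to show that $h_1$ turns off. Let $\sigma$ be $\pi_{k+3}$ with $h_1$ turned off. Under $\sigma$ the new side is closed with load $W(t+1)$. Under $\pi_{k+3}$ the old side is closed with the larger load $W(t)$. By Lemma 6,
$$x^\sigma(h)<x(h')<x(h).$$
If $x(E_1)\le x(h_2)$ held, we would have $T_\sigma x\ge x$, and Lemma 1 would give $x^\sigma\ge x$, a contradiction. Hence $x(E_1)>x(h_2)$, and $h_1$ turns off.

In $\pi_{k+4}$, the new side is thus closed and stores $z(t+1)$ at level $4$. By (∗), the old side is closed with load $W(t)>W(t+1)$. ∎

### B. The first two iterations

*Lemma 9:* If all free links are active in $\pi_0$ and $W(0)<\sum_gw_g$, then $\pi_2$ is a checkpoint for time $0$.

*Proof:* Under $\pi_0$, both timers are in position $3$. Let primes refer to the other side. We have $B-B'=-2d$, and (10) gives $|\ell-\ell'|\le8+|d|$. Subtracting the two instances of (9) yields $2|d|\le12+(8+|d|)/7$, so $|d|\le8$.

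On either side, all $y(E_i)$ are therefore positive. From $0=y(h_1)\ge\frac12(y(E_1)+y(h_2))$ we get $y(h_2)<0$. In the same way we get $y(h_3)<0$ and then $y(q_1)<0$. So both timers are in position $0$ in $\pi_1$.

For the cells, $2^{66}\le Q\le2^{67}$, and $2^{-30}|y(a)|\le2^{62}$ by (4). An unmarked cell still satisfies (7), so $|S|\le2^{62}+3\le Q/2$ and it decays. The starter is on and has $y\ge(2^{90}-1)/2$. A marked cell thus has
$$S\ge(2^{90}-1)/4-2^{62}\ge2^{87}\ge2^{20}Q,$$
and it is killed. By Lemma 4, in $\pi_1$ the marked cells are dead, the other cells have level $6$, and all fronts are off.

Under $\pi_1$, both sides are closed and the walks from the two hubs are copies of each other, so $d=0$. By Lemmas 4, 5(1) and 7(1), in $\pi_2$ the timers are still in position $0$. The marked cells are dead with their fronts on, and the other cells have level $5$ with their fronts off. So both sides are closed, side $0$ stores $z(0)$ at level $4$, and side $1$ has load $\sum_gw_g>W(0)$. ∎

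Lemmas 8 and 9 give the simulation theorem.

*Theorem 1:* Suppose that the network descends for $T$ steps and that (2) holds. Run Algorithm 1 on Example 1 from the policy in which all free links are active. Then $\pi_{4t+2}$ is a checkpoint for time $t$, for every $0\le t\le T$.

### C. Main result

*Theorem 2 (Main Theorem):* For every $n\ge1$, there is an instance of PageRank Optimization with $O(n)$ nodes and the following properties.

- The graph has no loops or parallel links, and its fixed links make it strongly connected.
- Every node has at most two outgoing links, of which at most one is free.
- For every $\lambda\in[1-2^{-n-401},1]$ and every jump distribution $\nu$, Policy Iteration started with all links active performs more than $2^n$ iterations.

*Proof:* Take the network of Lemma 3 with $m=0$, so that $T=2^{n+1}-2$, and build Example 1. Replace each link $u\to v$ by a path $u\to w\to v$ through a new node. The link $u\to w$ is free if the original one was, and $w\to v$ is fixed. Then add a binary tree of fixed links, rooted at $\tau$, whose leaves are all the other nodes. This tree does not affect their values. The first two properties now hold, and there are $O(n)$ nodes.

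Subdivision turns (1) into $x(u)=1+\lambda+\lambda^2(P_\pi x)(u)$ on the original nodes. Their values are thus $1+\lambda$ times their values in Example 1 with damping factor $\lambda^2$. The midpoint of a link into $v$ has value $1+\lambda x(v)$. So every switch makes the same decisions as in Example 1 with damping factor $\lambda^2$.

Since $1-\lambda^2\le2^{-n-400}$, Theorem 1 applies. Consecutive checkpoints differ, because the side with the smaller load alternates. Hence $\pi_{4T-2}\ne\pi_{4T+2}$, and the algorithm performs more than $4T-2\ge2^n$ iterations. ∎

Read as a statement about MDPs, the theorem strengthens the main result of [13].

*Corollary 1:* For every $n\ge1$, there is an MDP with $O(n)$ states, at most two actions per state, transition probabilities in $\{0,1/2,1\}$ and rewards in $\{1,2\}$, on which greedy PI, from a suitable policy, takes more than $2^n$ iterations for every discount factor in $[1-2^{-n-401},1)$.

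*Proof:* In the instance of Theorem 2, make $\tau$ absorbing with reward $2$, and give reward $1$ elsewhere. The discounted reward of $\pi$ is $2/\varepsilon-x^\pi$, so the comparisons are unchanged. ∎

*Corollary 2:* The following problem is PSPACE-complete. Given an instance with $\lambda=1$, a free link and an integer $k$ in binary, decide whether the link is active in $\pi_k$ when all links are active in $\pi_0$.

*Proof:* Running the algorithm takes polynomial space. For hardness, take a polynomial-space Turing machine and an input, and let $J$ be an exponential upper bound on its running time. Take a polynomial-size circuit of fan-in two that maps each configuration to the next and fixes the halting ones, with one bit of the configuration recording acceptance. Arrange the circuit in $r$ layers, each reading only the previous one, and identify the output layer with the input layer.

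If all variables of this circuit are updated simultaneously, the acceptance bit at time $rJ$ gives the answer. Apply Lemma 3 with the least $n$ such that $2^n>rJ$, and build the graph, which takes polynomial time. The gate that Lemma 3 provides for the acceptance bit is in state $0$ at time $2rJ$ if and only if the machine accepts. By Theorem 1, this holds if and only if its front on side $0$ is on in $\pi_{8rJ+2}$. ∎

### D. The role of the damping factor

We complement Theorem 2 with an upper bound for arbitrary instances. Its proof follows [10], [17], [18], but it eliminates links rather than actions, since a node may have exponentially many actions.

*Theorem 3:* Let $\lambda<1$. On an instance with $F$ free links and out-degree at most $\Delta$, Algorithm 1 stops within
$$F\Big(1+\frac\Delta\varepsilon\ln\frac{\Delta^2}{\varepsilon}\Big)+2$$
iterations, from any initial policy.

*Proof:* We may assume that no free link leaves $\tau$, since moving its outgoing links to a new node changes no decision. Let $\pi^*$ be optimal with value $x^*$, and let $\|\cdot\|$ be the maximum norm.

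Let $\pi'$ follow $\pi$, and put $x=x^\pi$. At a node $u$, put $\alpha=(P_\pi x)(u)$. Among all policies, $\pi'$ maximizes the sum of $\alpha-x(v)$ over the fixed and active links $(u,v)$. This sum is zero for $\pi$. Hence
$$\alpha-(P_{\pi'}x)(u)\ge\tfrac1\Delta\max\{0,\ \alpha-(P_{\pi^*}x)(u)\}.$$
So $T_{\pi'}x\le x$ and $T_{\pi'}x\le(1-\frac1\Delta)x+\frac1\Delta T_{\pi^*}x$. By Lemma 1,
$$\|x^{\pi'}-x^*\|\le(1-\varepsilon/\Delta)\,\|x^\pi-x^*\|.\tag{11}$$

Now put $\alpha^*(u)=(P_{\pi^*}x^*)(u)$, which is the minimum of $(P_\pi x^*)(u)$ over all policies. The *gap* of a free link $(u,v)$ is $|x^*(v)-\alpha^*(u)|$. Call the link *wrong* if it is active and $x^*(v)>\alpha^*(u)$, or inactive and $x^*(v)<\alpha^*(u)$. Consider the sum of $x^*(v)-\alpha^*(u)$ over the fixed and active links at $u$. Its minimum over policies is zero, so it always equals the total gap of the wrong links at $u$.

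Let $\rho(\pi)$ be the largest gap of a wrong link of $\pi$, or $0$ if there is none. On the nodes other than $\tau$ we have $x^\pi-x^*=(I-\lambda P_\pi)^{-1}(T_\pi x^*-x^*)$, and therefore
$$\lambda\rho(\pi)/\Delta\le\|x^\pi-x^*\|\le\lambda\Delta\rho(\pi)/\varepsilon.\tag{12}$$
Let $K=1+\lfloor(\Delta/\varepsilon)\ln(\Delta^2/\varepsilon)\rfloor$. If $\rho(\pi_k)>0$, then (11) and (12) give $\rho(\pi_j)<\rho(\pi_k)$ for all $j\ge k+K$. A wrong link of $\pi_k$ with the largest gap is thus never wrong again after $K$ iterations. After $FK$ iterations no link is wrong and the value is $x^*$. The next two policies are both determined by $x^*$, so they coincide. ∎

*Corollary 3:* For every $\lambda<1$ sufficiently close to $1$, there is an instance with $O(\log(1/\varepsilon))$ nodes and out-degree at most two on which PI takes $\Omega(1/\varepsilon)$ iterations. On every instance of that size and degree, it takes $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ iterations.

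*Proof:* Apply Theorem 2 with $n=\lfloor\log_2(1/\varepsilon)\rfloor-401$, and Theorem 3 with $\Delta=2$. ∎

In particular, no bound of the form $\mathrm{poly}(N)\,(1-\lambda)^{-c}$ with $c<1$ holds for PI, either on PageRank instances or on general discounted MDPs.

## VI. Conclusions and perspectives

Unit costs, uniform transitions and independent choices of links do not make Policy Iteration efficient. On graphs of out-degree two it can take exponentially many iterations, and it can carry out any polynomial-space computation along the way. Damping does bound its running time, and the known dependence on $1/(1-\lambda)$ is essentially the true one.

We made no attempt to reduce the constants. They are far too large to say anything about the customary value $\lambda=0.85$, for which Theorem 3 is the relevant statement. We also do not know whether PageRank instances can attain the product $F/(1-\lambda)$ when $F$ is much larger than $\log(1/(1-\lambda))$. Finally, our graphs have exponentially large hitting times and use two exactly matched chains. It would be interesting to bound the number of iterations on random models of the web, where such structures should be rare.
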